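# Differentially Private Coresets without Additive Error for Clustering, Subspace Approximation and Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private coreset is a sanitized database that can be queried any number of times. Known private coresets for clustering have an additive error that scales with the diameter of the domain, and this error can exceed the answer itself when the data is tightly clustered. Can it be removed entirely by leaving out a few records? How many must be left out?

We give an $(\varepsilon,\delta)$-differentially private algorithm that publishes a region and a positively weighted set. For every query, the weighted set approximates the cost of the records inside the region within a factor $1\pm\alpha$, with no additive error. On a $d$-dimensional grid, the number of records outside the region is $\tilde O(k\sqrt d/\varepsilon)$ for $k$-means, $k$-median and rank-$k$ approximation, and $\tilde O(d^{\max(1,z/2)}\sqrt d/\varepsilon)$ for $\ell_z$ regression. These bounds hold for every database, and for constant $\alpha$ we prove that each is optimal up to logarithmic factors. For arbitrary query classes, we bound the number of omitted records from both sides in terms of the total online sensitivity. The algorithm does not run in polynomial time.

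## 1. INTRODUCTION

Suppose that a city publishes a summary of the readings collected by its mobile sensors. One analyst clusters the readings, another looks for their principal components, and a third fits a linear model. The answers that matter most are those of low cost, since they describe the data well. An additive error does the most damage to exactly these answers.

### 1.1 Differential Privacy

Differential privacy requires that replacing one record barely changes the distribution of the output. A single isolated record can account for most of the cost of a query, so no private summary can approximate all costs multiplicatively on all databases. One may accept an additive error, or one may leave some records out. We study the second option.

### 1.2 Private Coresets

Feldman, Xiang, Zhu and Rus [1] construct a private summary for $k$-means whose error is sub-linear in the dimension. Two features of their paper lead to our question.

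First, their analysis contains a guarantee with no additive term, their inequality (21). After about $k^2\sqrt d/\varepsilon$ records are set aside, their centers serve the others at $O(k\log n)$ times the optimal cost. This concerns one solution, and the factor is large.

Second, they suggest that coresets and privacy are related because both depend on a sum, over the points, of how isolated each point is. They end by asking for private coresets for other query classes.

We make this suggestion precise. We also determine how many records must be set aside so that *every* query is answered within $1\pm\alpha$ on the rest.

### 1.3 Our Contributions

1. A private coreset algorithm with no additive error (Theorem 3.7). The same records are omitted for all queries, namely those outside a published region.

2. Matching upper and lower bounds on the number of omitted records on a $d$-dimensional grid (Theorems 3.7 and 5.2), for constant $\alpha$:

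| Queries | Omitted records |
|---|---|
| $z$-th powers of distances to $k$ centers, $k\le e^{c_0d}$ | $\tilde\Theta(k\sqrt d/\varepsilon)$ |
| $z$-th powers of distances to a $k$-subspace, $1\le z\le2$ | $\tilde\Theta(k\sqrt d/\varepsilon)$ |
| $\ell_z$ regression, $1\le z\le 2$ | $\tilde\Theta(d^{3/2}/\varepsilon)$ |
| $\ell_z$ regression, $z>2$ | $\tilde\Theta(d^{(z+1)/2}/\varepsilon)$ |

3. Bounds for arbitrary query classes in terms of a *ladder number* $H$, which equals the total online sensitivity up to a logarithm. Omitting $\Omega(H)$ records is necessary. Omitting $\tilde O(H\log\Gamma\sqrt{\log N}/\varepsilon)$ suffices, where the domain has $N$ points and the queries have $\Gamma$ level sets.

Section 2 reviews earlier work. Section 3 presents the algorithm, which calls a data-independent subroutine that Section 4 implements for each query class. Section 5 proves the lower bounds, and Section 6 gives applications.

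## 2. RELATED WORK

Private coresets were introduced by Feldman, Fiat, Kaplan and Nissim [2]. Their exponential-time construction, combined with modern non-private coresets, has additive error $\tilde O(kd/\varepsilon)$ for $k$-means in the unit ball; see [3].

**Private Clustering** Polynomial-time algorithms find one good set of centers, with additive error $\tilde O(k\sqrt d/\varepsilon)$ at a constant approximation ratio [5, 6]. Peter, Tsfadia and Ullman [7] prove a matching lower bound. The clustering case of our lower bound is essentially known from their work.

**Private Second Moments** Recursive preconditioning [9] gives efficient multiplicative estimates of Gaussian covariances. Mahpud and Sheffet [8] extend it to inputs whose second moment is preserved by random samples of size $m$, using about $m\sqrt d$ records and discounting a set of tail points. Theirs is the closest guarantee that we know, and it covers the quadratic case of our regression queries. Narayanan [10] proves a $d^{3/2}$ lower bound for covariance estimation.

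**Private Query Release** Our outer loop follows PREM, by Ghazi et al. [4], which builds on private multiplicative weights [11]. PREM collects disjoint violated queries, and then either updates its hypothesis or freezes it on part of the domain. Its additive error is proportional to the logarithm of the number of queries, which gives about $kd^{3/2}$ for $k$-means. We replace the fixed queries by a prior over tests that depends on the hypothesis, and we prune the hypothesis between tests. The first change saves a factor $d$, and the second removes the additive error. Paying only once for many disjoint selections goes back to [12].

**Non-private Coresets** We use sensitivities [15], online leverage scores and their determinant analysis [16, 17], the entropy method of Bourgain, Lindenstrauss and Milman [18], the splitting of points into a low-dimensional part and a residual [20], and Gaussian priors as in PAC-Bayesian margin bounds [21]. The lower bounds adapt fingerprinting [22] and the use of $d^{z/2}$ nearly orthogonal vectors in [23].

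## 3. DIFFERENTIALLY PRIVATE CORESET ALGORITHM

Section 3.1 explains the idea, Section 3.2 fixes the definitions, and Section 3.3 gives the algorithm and its analysis.

### 3.1 Algorithm Overview

As in [1], each phase represents a fraction of the remaining records and then removes them. A phase maintains a public guess $\mu$ for the distribution of these records.

To check the guess, we first *prune* the points that are isolated with respect to $\mu$. On the remaining region, every query can be assembled from counting tests that have short descriptions. If a test shows that the guess and the database disagree, we remove its points and prune again. A single call to the exponential mechanism selects this entire sequence of tests.

If the selected tests cover a noticeable part of $\mu$, they give a multiplicative weights update. Otherwise the guess is a coreset for the records in the remaining region. There are only $\tilde O(\log N)$ updates, so composition costs a factor $\tilde O(\sqrt{\log N})$, which is $\tilde O(\sqrt d)$ on a grid.

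### 3.2 Background Definitions and Theorems

The domain $\mathcal X$ has $N\ge2$ points. A database $P$ has $n\ge2$ records, and we identify it with its counting measure. For a measure $\nu$, we write $\nu(f)=\sum_x\nu(x)f(x)$, and $\nu|_W$ for its restriction to $W$. Throughout, $\varepsilon,\alpha\in(0,1]$, $\delta,\beta\in(0,1/2]$ and $a=\alpha/40$.

**Definition 3.1** (Differential Privacy). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(P)\in E]\le e^\varepsilon\Pr[\mathcal A(P')\in E]+\delta$ for all events $E$ and all $P,P'$ that differ by replacing one record.

**Theorem 3.2** (Composition [13]). *An adaptive composition of $R$ algorithms, each $(\varepsilon',0)$-private, is $(\varepsilon'\sqrt{2R\ln(1/\delta)}+R\varepsilon'(e^{\varepsilon'}-1),\ \delta)$-private.*

A *query class* $\mathcal F$ is a set of functions $f:\mathcal X\to[0,\infty)$.

**Definition 3.3** (Coreset). A positively weighted finite set $C$ is an *$\alpha$-coreset* of $P'$ if
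$$(1-\alpha)P'(f)\le C(f)\le(1+\alpha)P'(f)\qquad\text{for all }f\in\mathcal F.$$
It is an *$(\alpha,t)$-coreset* of $P$ if this holds for some $P'$ obtained by deleting at most $t$ records from $P$.

In the geometric classes, $\mathcal X\subset\mathbb Z^d$ consists of points of Euclidean norm at most $M$, and $z\ge1$ is fixed. The queries are $f(x)=\mathrm{dist}(x,q)^z$, where the *shape* $q$ is

- any set of at most $k$ points of $\mathbb R^d$ (*clustering*), or
- any $k$-dimensional linear subspace of $\mathbb R^d$, with $1\le k<d$ (*subspace approximation*).

Up to scaling, the subspace queries with $k=d-1$ are the functions $|\langle u,x\rangle|^z$. They include all $\ell_z$ regression losses, with the label stored as a coordinate. The grid $X^d$ of [1], once rescaled, has $M\le|X|\sqrt d$ and $\log N=d\log|X|$.

**Definition 3.4** (Ladder). A ladder is a sequence $x_1,x_2,\dots$ with queries $f_1,f_2,\dots$ such that $f_i(x_i)>\sum_{j<i}f_i(x_j)$ for every $i$. The *ladder number* $H$ is the largest length of a ladder.

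The next two definitions do not involve the records of the database. A *test* is a subset of $\mathcal X$, and a *prior* is a distribution over tests.

**Definition 3.5** (Complexity). Let $\mu$ be a probability measure, $W\subseteq\operatorname{supp}\mu$, and $\pi$ a prior. Given $f$ and $\theta>0$, a test $h$ *errs* at $x$ if $f(x)>(1+a)\theta$ and $x\notin h$, or if $f(x)\le\theta$ and $x\in h$. The *length* $s_f(\theta)$ is the least $s\in[1,\infty]$ such that, for every probability measure $\xi$ on $W$,
$$\Pr_{h\sim\pi}\big[\xi\{x: h\text{ errs at }x\}\le 1/(2n)\big]\ge e^{-s}.$$
The pair $(W,\pi)$ has *complexity* at most $D$ if every $f\in\mathcal F$ satisfies
$$\int_{a\bar f}^{\max_W f}s_f(\theta)\,d\theta\le D\bar f,\qquad\text{where }\bar f=\mu|_W(f).\tag{1}$$

**Definition 3.6** (Pruner). Given a probability measure $\mu$, start with $W=\operatorname{supp}\mu$. Two players alternate. The *pruner* deletes points from $W$ and names a prior $\pi$, and then the *opponent* deletes points from $W$. A *$(D,\eta)$-pruner* is a deterministic strategy with the following property for every $\mu$. As long as the opponent has deleted total $\mu$-mass at most $\eta$, each move of the pruner leaves $\mu(W)\ge1/2$ and a pair $(W,\pi)$ of complexity at most $D$.

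The notation $\tilde O$ hides factors polynomial in $1/\alpha$ and in the logarithms of $n,d,k,M,\log N,1/\delta,1/\beta$. The degree may depend on $z$.

### 3.3 Problem Statement and Proofs

Fix a $(D,\eta)$-pruner with $\eta\le1$, and set
$$\gamma=\frac{a\eta}2,\quad T=\Big\lfloor\frac{2\ln N}{\gamma^2}\Big\rfloor+1,\quad J=\lceil3\ln n\rceil,\quad R=J(T+1),\quad\beta'=\frac\beta{2R},$$
$$\varepsilon'=\frac{\varepsilon}{\sqrt{8R\ln(1/\delta)}},\quad\lambda=\frac{\varepsilon'}4,\quad B=\frac{\ln(8e/\beta')}{\lambda},\quad t_0=\frac{B(D+4/\eta)}a.$$

**Algorithm 1:** PRIVATE-CORESET$(P)$

1. Set $U\leftarrow\mathcal X$ and $C\leftarrow0$.
2. Repeat the following phase $J$ times.
   - Set $m\leftarrow\min\{n,\ P(U)+\mathrm{Lap}(1/\varepsilon')\}$. If $m<t_0$ or $U=\emptyset$, go to Line 3.
   - Let $\mu$ be uniform on $U$.
   - Repeat at most $T$ times:
     - Set $(g,W)\leftarrow$ AUDIT$(P,m,\mu)$.
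     - If $\mu(|g|)\le\eta$, set $C\leftarrow C+m\mu|_W$ and $U\leftarrow U\setminus W$, and end the phase.
     - Otherwise set $\mu(x)\leftarrow\mu(x)e^{\gamma g(x)}/\mu(e^{\gamma g})$.
3. Return $C$ and $W^*=\mathcal X\setminus U$.

The subroutine uses a random opponent who never sees $P$. After each move $(W,\pi)$ of the pruner, this opponent stops with probability $1/2$. Otherwise it deletes a set $h\subseteq W$ and labels it with a uniform sign $\sigma$. With probability $1/2$ the set $h$ is $W$ itself, and with probability $1/2$ it is the intersection of $W$ with a sample from $\pi$. We denote this distribution of $h$ by $\pi'$. The game also stops as soon as the opponent has deleted mass greater than $\eta$.

A *play* $\ell$ is the resulting sequence of pairs $(h_i,\sigma_i)$, and $p(\ell)$ is its probability. The sets $h_i$ are disjoint, so $g_\ell=\sum_i\sigma_i1_{h_i}$ takes values in $\{-1,0,1\}$. The play is *live* if $\mu(|g_\ell|)\le\eta$. Its final region is $W_\ell$.

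**Algorithm 2:** AUDIT$(P,m,\mu)$

1. Let $\nu=m\mu$ and $S(\ell)=(P-\nu)(g_\ell)-a\,(P+\nu)(|g_\ell|)$.
2. Sample a play $\ell$ with probability proportional to $p(\ell)e^{\lambda S(\ell)}$.
3. Return $(g_\ell,W_\ell)$.

**Theorem 3.7** (Main Theorem). *For each class below, there is a pruner with which Algorithm 1 is $(\varepsilon,\delta)$-private and has the following guarantee. For every $P$, with probability at least $1-\beta$, the set $C$ is an $\alpha$-coreset of $P|_{W^*}$ and at most $t$ records lie outside $W^*$, where*

- ***(a)*** *$t=\tilde O(k\sqrt{\log N}/\varepsilon)$ for clustering;*
- ***(b)*** *$t=\tilde O(k^{\max(1,z/2)}\sqrt{\log N}/\varepsilon)$ for subspace approximation;*
- ***(c)*** *$t=\tilde O(H\log(2\Gamma)\sqrt{\log N}/\varepsilon)$ for any class with ladder number $H\ge1$ and $\Gamma$ distinct level sets $\{x:f(x)>\theta\}$.*

This follows from the pruners of Section 4 and the next theorem.

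**Theorem 3.8.** *With any $(D,\eta)$-pruner, the following hold.*

- ***(i)*** *Algorithm 1 is $(\varepsilon,\delta)$-private.*
- ***(ii)*** *With probability at least $1-\beta$, the set $C$ is an $\alpha$-coreset of $P|_{W^*}$, and the number of records outside $W^*$ is at most*
$$2t_0=O\left(\frac{(D+1/\eta)\sqrt{\log N\,\log n\,\log(1/\delta)}\ \log(R/\beta)}{\alpha^2\eta\,\varepsilon}\right).$$

*Proof.* ***(i, Privacy Guarantee)*** A record contributes $0$, $1-a$ or $-1-a$ to $S(\ell)$, so replacing it changes the score by at most $2$. The base measure $p$ is determined by earlier outputs. Hence AUDIT is an exponential mechanism [14] with privacy parameter $4\lambda=\varepsilon'$. Each noisy count is also $(\varepsilon',0)$-private. There are at most $R$ calls in total, and each of the two terms in Theorem 3.2 is at most $\varepsilon/2$.

***(ii, Utility Guarantee)*** Define the *violation* of a set $h$ by
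$$v(h)=|P(h)-\nu(h)|-a(P(h)+\nu(h)).$$
The proof has four steps.

- Step 1: With probability $1-\beta$, all the random choices are accurate.
- Step 2: Every phase that passes the size check finds a live play.
- Step 3: A live play yields a coreset for its region.
- Step 4: Few records remain at the end.

**Step 1** Each noisy count satisfies $|m-P(U)|\le B$ with probability at least $1-\beta'$.

Consider a call to AUDIT, and let $Z=\sum_\ell p(\ell)e^{\lambda S(\ell)}$. The empty play shows that $Z\ge1/2$. So, except with probability $2e^{-\lambda B}\le\beta'$,
$$S(\ell)\ge-B.\tag{2}$$

Now extend a live play $\ell$ by one pair $(h,\sigma)$. The extended play has base probability at least $p(\ell)\pi'_\ell(h)/4$, where $\pi'_\ell$ is the opponent's distribution at the end of $\ell$. For the better of the two signs, its score is $S(\ell)+v(h)$. Each play is a one-step extension of at most one other play. Therefore
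$$Z\ge\frac14\sum_{\ell\text{ live}}p(\ell)e^{\lambda S(\ell)}\ \mathbb E_{h\sim\pi'_\ell}e^{\lambda v(h)}.$$
Divide by $Z$ and apply Markov's inequality. Except with probability $\beta'$, the sampled play either is not live or satisfies
$$\mathbb E_{h\sim\pi'_\ell}e^{\lambda v(h)}\le4/\beta'.\tag{3}$$
The failure probabilities sum to at most $2R\beta'=\beta$. From now on we assume that no failure occurs.

**Step 2** Let $\bar P=P|_U/P(U)$. If the sampled play is not live, (2) gives $(P-\nu)(g)\ge a\eta m-B$. Since $|m-P(U)|\le B$ and $m\ge4B/(a\eta)$,
$$(\bar P-\mu)(g)\ge a\eta-2B/m\ge\gamma.$$
By Hoeffding's lemma, the update lowers $\mathrm{KL}(\bar P\,\|\,\mu)$ by
$$\gamma\bar P(g)-\ln\mu(e^{\gamma g})\ge\gamma(\bar P-\mu)(g)-\gamma^2/2\ge\gamma^2/2.$$
This divergence is nonnegative and is initially at most $\ln N$. So one of the $T$ plays is live.

**Step 3** Let $(W,\pi)$ be the pruner's last move in that play. By (3), $v(W)\le B$. Also by (3), for $s\ge1$, every family of tests with $\pi$-probability at least $e^{-s}$ contains a test $h$ with $v(h\cap W)\le Bs$. For such a test,
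$$P(h\cap W)\le(1+3a)\nu(h\cap W)+2Bs,$$
and the same holds with $P$ and $\nu$ exchanged.

Fix $f$ and $\theta$, and apply Definition 3.5 with $\xi$ proportional to $(P+\nu)|_W$. The latter measure has mass at most $2n$. So we can choose $h$ as above, with $s=s_f(\theta)$, whose errors in $W$ have $(P+\nu)$-mass at most $1$. As $B\ge1$,
$$P|_W\{f>(1+a)\theta\}\le(1+3a)\,\nu|_W\{f>\theta\}+5Bs_f(\theta).\tag{4}$$
Again the same holds with $P$ and $\nu$ exchanged. No union bound over queries is needed, because (4) follows from the single inequality (3).

We have $P|_W(f)=(1+a)\int_0^{\max_Wf}P|_W\{f>(1+a)\theta\}\,d\theta$. Bound the integrand by $P(W)\le2m$ when $\theta\le a\bar f$, and by (4) otherwise. Using (1) and $BD\le am$,
$$P|_W(f)\le(1+a)\big[2a+(1+3a)+5a\big]m\bar f\le(1+12a)\,m\bar f.$$
Exchanging the two measures gives
$$m\bar f\le(1+a)\big[6a\,m\bar f+(1+3a)P|_W(f)\big],$$
and hence $m\bar f\le(1+15a)P|_W(f)$. Since $\nu|_W(f)=m\bar f$, the measure $\nu|_W$ is an $\alpha$-coreset of $P|_W$. The regions of different phases are disjoint, so $C$ is an $\alpha$-coreset of $P|_{W^*}$.

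**Step 4** From $v(W)\le B\le am/4$ and $\nu(W)\ge m/2$ we get $P(W)\ge P(U)/3$. After $J$ phases, at most $n(2/3)^J\le1$ records remain. If the algorithm stops earlier, then $P(U)\le t_0+B\le2t_0$. □

## 4. IMPLEMENTATION OF THE PRUNER

### 4.1 Arbitrary Query Classes

**Lemma 4.1.** *Let $K>0$. Suppose that points $x_i$, weights $w_i>0$ and queries $f_i$ satisfy $f_i(x_i)>K\sum_{j\le i}w_jf_i(x_j)$ for all $i$. Then $\sum_iw_i\le4H/K$.*

*Proof.* The hypothesis implies $Kw_i<1$. Keep each index $i$ independently with probability $Kw_i/2$. By Markov's inequality, with probability at least $1/2$ the sum of $f_i(x_j)$ over the kept $j<i$ is less than $f_i(x_i)$. The kept indices with this property form a ladder, whose expected length is at least $K\sum_iw_i/4$. □

The *online sensitivity* of $x_i$ in a sequence is $\sup_f f(x_i)/\sum_{j\le i}f(x_j)$. By the lemma with unit weights, at most $4H/K$ points have online sensitivity above $K$. So the sum over $n$ points is $O(H\log n)$, while on a longest ladder it is at least $H/2$. Thus $H$ measures the total isolation of the points, in the spirit of [1].

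The *$K$-rule* repeatedly deletes any $x\in W$ that has $f(x)>K\mu|_W(f)$ for some query $f$. List the points that it deletes during the whole game in reverse order of deletion. They satisfy Lemma 4.1 with $w_i=\mu(x_i)$. Hence the rule deletes total mass at most $4H/K$, whatever the opponent does.

*Proof of Theorem 3.7(c).* Use the $K$-rule with $K=16H$ and $\eta=1/4$, so that $\mu(W)\ge1/2$. Let $\pi$ be uniform over the level sets. Then $s_f\le1+\ln\Gamma$ and $\max_Wf\le K\bar f$, so (1) holds with $D=16H(1+\ln\Gamma)$. □

### 4.2 Tools for Geometric Queries

Both geometric pruners begin by fixing a radius. Let $r_i=M2^{-i}$, let $I$ be the first index with $r_I<1/(2kM)$, and set $\eta=1/(16I)$.

**Lemma 4.2.** *There are a shape $q_0$ and a radius $r$ such that $W_0=\{x\in\operatorname{supp}\mu:\mathrm{dist}(x,q_0)\le r\}$ has mass at least $3/4$ and one of the following holds.*

- *(Degenerate case) $r<1/(2kM)$.*
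- *(Stable case) $r\ge1/(2kM)$, and for every $W\subseteq W_0$ with $\mu(W_0\setminus W)\le2\eta$ and every shape $q$, we have $\mu|_W(\mathrm{dist}(\cdot,q)^z)\ge(\eta r)^z$.*

*Proof.* Take the largest $i\le I$ for which some shape $q_0$ has $\mu\{\mathrm{dist}(\cdot,q_0)>r_i\}\le4i\eta$. The index $0$ qualifies. Set $r=r_i$. If $i=I$, we are in the degenerate case. Otherwise every shape has mass more than $4(i+1)\eta$ at distance more than $r/2$ from it. At least $2\eta$ of this mass lies in $W$, and $2\eta(r/2)^z\ge(\eta r)^z$. □

Each pruner first restricts to $W_0$ and afterwards deletes total mass at most $\eta$. This keeps $\mu(W_0\setminus W)\le2\eta$ and $\mu(W)\ge1/2$.

For a query $q$, define $c$ by $c^z=\bar f$. If $c=0$, then $f$ vanishes on $W$ and (1) is trivial, so assume $c>0$. In the rest of this section, $\theta$ denotes a *distance*. Let $b=a/(2z)$, so that $(1+b)^z\le1+a$. For each $\theta\ge ac$, it suffices to find a test that contains the points farther than $(1+b)\theta$ from $q$ and avoids those within $\theta$ of $q$, up to the error allowed in Definition 3.5. We then integrate its length against $d(\theta^z)$.

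We build tests from random functions. A random function $\Phi$ *guesses* $\varphi$ to accuracy $\tau$ at length $s$ if, for every probability measure $\xi$ on $W$,
$$\Pr\big[\xi\{|\Phi-\varphi|>\tau\}\le\zeta\big]\ge e^{-s}.$$
Here $\zeta$ is $1/(4n)$ divided by the largest number of guesses used in one test, so $\log(1/\zeta)=\tilde O(1)$. The lengths of independent guesses add, and a uniform choice among $j$ options adds $\ln j$.

**Lemma 4.3.** *Suppose that vectors $y(x)$ satisfy $|y(x)|\le\rho$ on $W$. Let $G\sim\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma^2=\tau^2/(2\rho^2\ln(4/\zeta))$. Then $\langle G,y\rangle$ guesses every $\langle w,y\rangle$ to accuracy $\tau$ at length $1+|w|^2\rho^2\ln(4/\zeta)/\tau^2$.*

*Proof.* Let $V=\{u:\xi\{|\langle u,y\rangle|>\tau\}\le\zeta\}$. For each $x$ we have $\Pr[|\langle G,y(x)\rangle|>\tau]\le\zeta/2$, so $\Pr[G\in V]\ge1/2$. Since $V$ is symmetric,
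$$\Pr[G\in w+V]=e^{-|w|^2/2\sigma^2}\,\mathbb E\big[1_V(G)\cosh(\langle w,G\rangle/\sigma^2)\big]\ge\tfrac12e^{-|w|^2/2\sigma^2}.\qquad\square$$

Below, $\|\cdot\|_p$ is the norm of $L_p(\mu|_W)$. We use the dual Sudakov inequality [19]: for any norm on a Euclidean space, the Euclidean ball of radius $\rho$ is covered by $\exp(O(\rho^2(\mathbb E\|G\|)^2/\tau^2))$ balls of radius $\tau$ in that norm, where $G$ is a standard Gaussian.

**Lemma 4.4.** *Let $K\ge1$, and let $E$ be a linear space of functions on $W$ with $\|\varphi\|_\infty^2\le K\|\varphi\|_2^2$ for all $\varphi\in E$. For $1\le p\le2$ and $\tau>0$, a single random function guesses every $\varphi\in E$ with $\|\varphi\|_p\le1$ to accuracy $\tau$, at length*
$$O\big(1+K(\tau^{-p}+\tau^{-2})\log(2K/\zeta)\big).$$

*Proof.* Since $\|\varphi\|_2^2\le\|\varphi\|_\infty^{2-p}\|\varphi\|_p^p$, any function with $\|\varphi\|_\infty^2\le K\|\varphi\|_2^2$ satisfies
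$$\|\varphi\|_\infty\le K^{1/p}\|\varphi\|_p.\tag{5}$$

Let $j=2+\ln K$. We claim that, when $\tau\ge1$ is a power of two, the unit $L_p$ ball of $E$ has a partition into $\exp(O(jK\tau^{-p}))$ parts of $L_2$-diameter at most $3\tau^{1-p/2}$.

If $\tau^p\ge K$, one part suffices by (5). Otherwise we refine the partition for $2\tau$. A standard Gaussian $G$ of $(E,\|\cdot\|_2)$ has variance at most $K$ at each point, so $\mathbb E\|G\|_j\le\sqrt{jK}$. By the dual Sudakov inequality, each old part splits into $\exp(O(jK\tau^{-p}))$ parts of $L_j$-diameter at most $\tau$. Let $\psi$ be a difference of two functions in one new part. Splitting according to whether $|\psi|\le e\tau$,
$$\|\psi\|_2^2\le(e\tau)^{2-p}2^p+(e\tau)^{2-j}\tau^j\le e^2\tau^{2-p}+\tau^2/K\le9\tau^{2-p}.$$
The logarithms of the numbers of pieces form a geometric series, which proves the claim.

For general $\tau$, take the partition for the largest power of two not exceeding $\max(\tau,1)$. Choose a part uniformly and take a fixed representative of it. Then guess the difference from the representative by Lemma 4.3, where $y(x)$ is evaluation at $x$ and $\rho=\sqrt K$. □

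### 4.3 Clustering

*Proof of Theorem 3.7(a).* Partition $W_0$ into at most $k$ cells according to the nearest point of $q_0$, which we call the *anchor* of the cell. In the degenerate case, each nonempty cell is a single integer point. We then move its anchor to that point and reset $r=0$. In both cases, each point is within $r$ of its anchor, and $c\ge\eta r$.

The pruner deletes every cell whose remaining mass is below $\eta/k$. This removes total mass at most $\eta$. Since the surviving cells have diameter at most $2r$,
$$\max_W\mathrm{dist}(\cdot,q)\le2r+(k/\eta)^{1/z}c=\tilde O(k^{1/z})\,c.\tag{6}$$
The prior is an equal mixture of the following two kinds of tests.

*Large distances, $\theta\ge2r/b$.* Take the union of the surviving cells whose anchors are farther than $\theta+r$ from $q$. This test makes no errors. It consists of
$$k_\theta\le(k/\eta)\,\mu|_W\{\mathrm{dist}(\cdot,q)>\theta\}$$
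cells. The prior picks the number of cells uniformly and then picks the cells, so the length is $O((1+k_\theta)\log2k)$. By (6) and $\int k_\theta\,d(\theta^z)\le(k/\eta)c^z$, these distances contribute $\tilde O(k)c^z$ to (1).

*Small distances, $ac\le\theta<2r/b$.* Here $\theta\ge a\eta r>0$. Call a center $u\in q$ *relevant* if it is within $3r/b$ of some anchor, and fix such an anchor $o$. Every center within $\theta$ of a point of $W$ is relevant. Every point within $\theta$ of a relevant $u$ is within $5r/b$ of $o$. Write
$$|x-u|^2-(1+b)\theta^2=|x-o|^2+\langle w,(x-o,r)\rangle,$$
where
$$w=\Big(-2(u-o),\ \frac{|u-o|^2-(1+b)\theta^2}r\Big).$$
The left side is at most $-b\theta^2$ if $|x-u|\le\theta$, and at least $b\theta^2$ if $|x-u|>(1+b)\theta$.

We have $|w|=O(r/b^2)$, and $|(x-o,r)|=O(r/b)$ on the ball of radius $5r/b$ around $o$. On this ball, Lemma 4.3 guesses the linear term to accuracy $b(a\eta r)^2/2$ at length $\tilde O(1)$.

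The prior picks the number of relevant centers, their anchors, and one guess for each. The test excludes $x$ when, for some relevant center, $x$ lies in the ball and the guessed right side is negative. If all the guesses succeed, the test errs on $\xi$-mass at most $k\zeta$. Its length is $\tilde O(k)$, so these distances contribute $\tilde O(k)(2r/b)^z=\tilde O(k)c^z$.

Thus $D=\tilde O(k)$ and $1/\eta=\tilde O(1)$, and Theorem 3.8 applies. □

### 4.4 Subspace Approximation and Regression

**Lemma 4.5.** *On vectors $y\in\mathbb Z^j$ of norm at most $M'\ge1$, the queries $\langle u,y\rangle^2$ have ladder number $O(j\log(2jM'))$.*

*Proof.* We follow the determinant argument of [16, 17]. Take a ladder of length $H$, and let $\Sigma_i=\sum_{l\le i}y_ly_l^\top$. Consider the product of the nonzero eigenvalues of $\Sigma_i$.

If $y_i$ lies in the range of $\Sigma_{i-1}$, this product is multiplied by $1+y_i^\top\Sigma_{i-1}^+y_i$. That factor exceeds $2$ by the ladder condition and Cauchy–Schwarz. Otherwise, by Cauchy–Binet, the product is multiplied by the squared distance from $y_i$ to that range. There are at most $j$ steps of the second kind. Their factors multiply to the Gram determinant of independent integer vectors, which is at least $1$. Hence $2^{H-j}\le(HM'^2)^j$. □

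*Proof of Theorem 3.7(b).* Let $p=\min(z,2)$.

**Step 1: Integer coordinates.** We write each $x\in W_0$ as
$$x=\Psi y(x)+e(x),\qquad|e(x)|\le2r,$$
where $\Psi$ is linear and $y(x)$ is an integer vector with at most $2k$ coordinates and norm $\mathrm{poly}(k,M)$.

In the stable case, project $x$ onto $q_0$ and round its coordinates in an orthonormal basis to multiples of $r/\sqrt k$.

In the degenerate case, $W_0$ spans fewer than $2k$ dimensions. Indeed, the singular values of $2k$ independent integer vectors have product at least $1$. For vectors in $W_0$, the first $k$ singular values are at most $\sqrt{2k}M$ and the others are at most $\sqrt{2k}\,r$, so the product would be at most $(2kMr)^k<1$. Let $y(x)$ consist of fewer than $2k$ coordinates of $x$ that determine $x$ on this span. Then $e=0$, and we reset $r=0$.

In both cases, $|e(x)|\le2c/\eta$.

**Step 2: Pruning.** Apply the $K$-rule to the functions $\langle u,y(x)\rangle^2$. By Lemma 4.5, some $K=\tilde O(k)$ makes it delete total mass at most $\eta$. After each move, the functions $\langle u,y(x)\rangle$ satisfy the hypothesis of Lemma 4.4.

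Let $\Pi$ be the projection onto the query subspace $q$, and $A=\mathrm{Id}-\Pi$. The function $\varphi(x)=|A\Psi y(x)|$ differs from $\mathrm{dist}(x,q)$ by at most $2c/\eta$. Hence $\|\varphi\|_p\le\|\varphi\|_z\le3c/\eta$. Summing the pruning condition over the coordinates of $A\Psi y$ gives $\|\varphi\|_\infty^2\le K\|\varphi\|_2^2$. By (5),
$$\theta_{\max}:=\max_W\mathrm{dist}(\cdot,q)=\tilde O(k^{1/p})\,c.\tag{7}$$

**Step 3: Tests.** Fix $\xi$ and $\theta\in[ac,\theta_{\max}]$. The prior draws $Q=O(b^{-2}\log n)$ standard Gaussians $G_i\in\mathbb R^d$. By chi-square concentration and Markov's inequality, each of the following holds with probability at least $7/8$.

- Outside a set of $\xi$-mass $1/(4n)$, the quantity $(Q^{-1}\sum_i\langle AG_i,x\rangle^2)^{1/2}$ is within a factor $1\pm b/8$ of $\mathrm{dist}(x,q)$.
- For all $i$, $|\Pi G_i|^2\le8Qk$.
- For all $i$, the function $\varphi_i(x)=\langle G_i,A\Psi y(x)\rangle$ has $\|\varphi_i\|_p\le\Lambda c$, for a fixed $\Lambda=O(Q/\eta)$.

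Condition on Gaussians for which all three hold. We have
$$\langle AG_i,x\rangle=\varphi_i(x)+\langle G_i,e(x)\rangle-\langle\Pi G_i,e(x)\rangle.\tag{8}$$
Let $\theta'$ be an integer power of $1+b/4$ in $[(1+b/3)\theta,(1+2b/3)\theta]$. Let $\kappa$ be the least integer power of two that is at least $\Lambda c/\theta'$. We estimate each term of (8), divided by $\theta'$.

- For the first term, apply Lemma 4.4 to $\varphi_i/(\kappa\theta')$ with accuracy $b/(32\kappa)$, and multiply the guess by $\kappa$.
- The second term does not depend on $q$, so the prior computes it exactly.
- For the third term, apply Lemma 4.3 to $\langle\Pi G_i,e\rangle$ with $\rho=2r$ and accuracy $b\theta'/32$, and divide the guess by $\theta'$.

The test contains $x$ when the root mean square of the $Q$ estimates exceeds $1$. Suppose that all the guesses succeed. Then, outside a set of $\xi$-mass $1/(2n)$, the product of $\theta'$ and this root mean square is within $(b/8)(\mathrm{dist}(x,q)+\theta)$ of $\mathrm{dist}(x,q)$. By the choice of $\theta'$, the test is correct at these points.

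The prior must also pick $\kappa$, which has $\tilde O(1)$ possible values by (7). If $r>0$, it picks $\theta'\in[a\eta r,2M]$ as well, again among $\tilde O(1)$ values. If $r=0$, the last two terms of (8) vanish and the prior does not need $\theta'$. The prior is therefore independent of $q$ and $\theta$.

The guesses for the first and third terms have lengths $\tilde O(1+k(c/\theta)^p+k(c/\theta)^2)$ and $\tilde O(1+k(c/\theta)^2)$. Since $c/\theta\le1/a$, the total length is $\tilde O(1+k(c/\theta)^p)$.

**Step 4: Complexity.** By (7),
$$\int_{ac}^{\theta_{\max}}\tilde O\big(1+k(c/\theta)^p\big)\,d(\theta^z)=\tilde O\big(\theta_{\max}^z+kc^p\theta_{\max}^{z-p}\big)=\tilde O(k^{z/p})\,c^z.$$
So $D=\tilde O(k^{\max(1,z/2)})$, and Theorem 3.8 applies. □

### 4.5 Running Time and Coreset Size

The algorithm stores a weight for every point of the domain and samples from the set of all plays. We make no claim of efficiency. Assuming one-way functions, no polynomial-time private algorithm computes Euclidean $3$-means coresets with $\alpha=\Theta(1/d^2)$, even when a small additive error is allowed [3].

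The output $C$ may have large support. Any non-private coreset construction can compress it at no further cost in privacy.

## 5. LOWER BOUNDS

In this section an algorithm *succeeds* if, on every database of size $n$, it returns a $(1/2,t)$-coreset with probability at least $2/3$. It need not reveal which records were omitted.

### 5.1 Arbitrary Query Classes

**Theorem 5.1.** *Let a query class have ladder number $H\ge144$, and let $n=\lfloor H/144\rfloor$. If $\delta\le1/(4n)$, then no $(1,\delta)$-private algorithm succeeds with $t<n$.*

*Proof.* Keep each point of a longest ladder with probability $1/6$. As in Lemma 4.1, this shows that some subsequence of length at least $H/12$ has $f_i(x_i)>3\sum_{j<i}f_i(x_j)$. Take $n$ disjoint blocks of $12$ points from it, and let $P$ contain one uniformly random point from each block.

Given the output $C$, select the last $x_i$ for which $C(f_i)\ge f_i(x_i)/2$. If $C$ is a $1/2$-coreset of a nonempty $P'\subseteq P$, the selected point is the last point of $P'$. So it belongs to $P$ with probability at least $2/3$.

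On the other hand, resampling the record of one block makes the output independent of the original record. By privacy, that record is selected with probability at most $\frac e{12}\Pr[\text{the selected point is in its block}]+\delta$. Summing over the blocks gives at most $e/12+n\delta<1/2$, a contradiction. □

The points $1,2,4,\dots$ form a ladder for $1$-means on a line. Hence a logarithmic dependence on the grid size is necessary for our guarantee, although the single-solution guarantee of [1] needs only $2^{O(\log^*|X|)}$.

### 5.2 Geometric Query Classes

**Theorem 5.2.** *For each $z\ge1$ there are constants $c_0>0$ and $\Delta$ with the following property. Let $d\ge1/c_0$, $\delta\le\varepsilon/\sqrt d$ and $\mathcal X=\{-\Delta,\dots,\Delta\}^d$. No $(\varepsilon,\delta)$-private algorithm succeeds with $t\le n/10$*

- ***(i)*** *for some $n=\Theta(k\sqrt d/\varepsilon)$, in clustering with $k\le e^{c_0d}$ or subspace approximation with $k<d$;*
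- ***(ii)*** *for some $n=\Theta(d^{(z+1)/2}/\varepsilon)$, in subspace approximation with $k=d-1$.*

Let $\mathcal G$ be the standard Gaussian measure on $\mathbb R^d$. We use two standard facts [24]. A set of measure $u\le1/2$ has Gaussian perimeter $\Omega(u\sqrt{\ln(1/u)})$. A $\rho$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2\rho^2}$.

**Lemma 5.3.** *Draw $\theta,G_1,\dots,G_{n'}$ independently from $\mathcal G$. Form $n'$ records by applying a fixed map with finite range to the vectors $\theta+\sigma G_i$. Suppose that an $(\varepsilon,\delta)$-private algorithm on these records always outputs a set $A$ with $\mathcal G(A)\le e^{-\kappa}$, where $\kappa\ge1$. Then*
$$\Pr[\theta\in A]\le O\Big(\frac{n'(\varepsilon+\delta\sqrt d)}{\sigma\sqrt\kappa}\Big)+2e^{-\kappa}.$$

*Proof.* There are finitely many inputs, so the output distributions have densities with respect to a common measure. Let $F_A(\theta)$ be the density of the output $A$ given $\theta$. It is a smooth function of $\theta$.

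Fix $\theta$, and let $u_A$ be a unit vector in the direction of $\nabla F_A(\theta)$. Differentiating the Gaussian density gives
$$\int|\nabla F_A(\theta)|\,dA=\frac1\sigma\sum_i\mathbb E\langle u_A,G_i\rangle.$$
Let $A'$ be the output when record $i$ is resampled. Then $\langle u_{A'},G_i\rangle$ is a standard normal variable. Condition on $G_i$ and apply privacy to the positive and negative parts of the inner product, both of which are at most $|G_i|$. This gives
$$\mathbb E\langle u_A,G_i\rangle\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}+2\delta\sqrt d\le\varepsilon+2\delta\sqrt d.\tag{9}$$

Now fix $A$, and let $u=\mathcal G\{F_A>s\}$. The set $A\cap\{F_A>s\}$ has measure at most $\min(u,e^{-\kappa})$. If $u\le1/2$, this is $O(1/\sqrt\kappa)$ times the perimeter of $\{F_A>s\}$. Otherwise it is at most $2e^{-\kappa}u$. Integrating over $s$ with the coarea formula,
$$\int_AF_A\,d\mathcal G\le O(1/\sqrt\kappa)\int|\nabla F_A|\,d\mathcal G+2e^{-\kappa}\int F_A\,d\mathcal G.$$
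Integrate over the outputs $A$ and apply (9). □

*Proof of Theorem 5.2.* Suppose that an algorithm succeeds with $t\le n/10$.

**Step 1: The database.** Draw $k'$ independent centers $\theta_j\sim\mathcal G$. For each center, draw a group of $n'$ independent vectors $\theta_j+\sigma G$, so that $n=k'n'$. Round every coordinate toward zero to a multiple of $\sigma$, and clip it to $[-\Delta\sigma,\Delta\sigma]$. Up to scaling, the resulting records lie in $\mathcal X$.

Let $\omega=1/1600$, and write $\theta(x)$ for the center of a record $x$. Choosing first $\sigma$ small and then $\Delta$ large, depending only on $z$, ensures that $\mathbb E|x-\theta(x)|^z\le(\omega\sqrt d)^z$. By Markov's inequality, the following event $\mathcal E$ has probability at least $0.55$: the output $C$ is a $1/2$-coreset of some $P'$ that omits at most $n/10$ records, and
$$\sum_{x\in P}|x-\theta(x)|^z\le10n(\omega\sqrt d)^z,\qquad\sum_{x\in P}|x|^z=O(nd^{z/2}).$$
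Call a record *good* if it is in $P'$ and within $100\omega\sqrt d$ of its center. On $\mathcal E$, at least $0.8n$ records are good.

**Step 2: A small set for (i).** For subspaces, we may assume $k\le d/2$. Indeed, let $q'$ have dimension $\lfloor d/2\rfloor<k$. The average of $\mathrm{dist}(x,q)^z$ over random $k$-subspaces $q\supseteq q'$ is a fixed positive multiple of $\mathrm{dist}(x,q')^z$. So a coreset for dimension $k$ is also one for dimension $\lfloor d/2\rfloor$.

Take $k'=k$, and let $\hat q$ minimize the cost on $C$. Some shape contains all the centers, so on $\mathcal E$ the cost of $\hat q$ on $P'$ is at most $30n(\omega\sqrt d)^z$. Hence at least $0.7n$ good records are within $300\omega\sqrt d$ of $\hat q$. At least $0.7k'$ centers therefore lie in
$$A=\{\theta:\mathrm{dist}(\theta,\hat q)\le\sqrt d/4\}.$$
The lower tail of the chi-square distribution gives $\mathcal G(A)\le ke^{-\Omega(d)}$, which is $e^{-\Omega(d)}$ when $c_0$ is small.

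**Step 3: A small set for (ii).** Take $k'=\lfloor c_1d^{z/2}\rfloor$ for a small constant $c_1$. From the output, define
$$V=\Big\{w:\ |w|\le2\sqrt d\ \text{ and }\ \tfrac{n'}4|\langle u,w\rangle|^z\le C(|\langle u,\cdot\rangle|^z)\text{ for all }u\Big\}$$
and $\psi(\theta)=\max_{w\in V}\langle w,\theta\rangle$. On $\mathcal E$,
$$\int\psi\,d\mathcal G\le O\Big(\frac1{n'}\sum_{x\in P}|x|^z\Big)^{1/z}=O(k'^{1/z}\sqrt d)\le d/4.$$
Let $A=\{\psi\ge d/2\}$ when this integral is at most $d/4$, and $A=\emptyset$ otherwise. The function $\psi$ is $2\sqrt d$-Lipschitz, so always $\mathcal G(A)\le e^{-d/128}$.

On $\mathcal E$, at least $0.6k'$ groups have at least $n'/2$ good records. Consider such a group with $0.9\sqrt d\le|\theta_j|\le1.1\sqrt d$. The norm condition fails with probability only $e^{-\Omega(d)}$. The mean $w$ of its good records is within $\sqrt d/16$ of $\theta_j$, and it lies in $V$ by Jensen's inequality. Since $\langle w,\theta_j\rangle\ge d/2$, we have $\theta_j\in A$.

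**Step 4: The contradiction.** In both cases, $A$ is computed from the output and has measure $e^{-\Omega(d)}$. For large $d$, some fixed index $j$ has $\Pr[\theta_j\in A]\ge1/4$. Treat the other groups as internal randomness and apply Lemma 5.3. As $\delta\sqrt d\le\varepsilon$, we obtain $n'=\Omega(\sqrt d/\varepsilon)$. This fails for $n'=\lfloor c_2\sqrt d/\varepsilon\rfloor$ with a small enough constant $c_2$. □

## 6. APPLICATIONS TO MOBILE SENSOR NETWORKS

**Locations and Readings** An administrator publishes $(C,W^*)$ once, and each node can check for itself whether its record is represented. The optimal $k$-means centers of $C$ serve all but $\tilde O(k\sqrt d/\varepsilon)$ records at a cost of at most $\frac{1+\alpha}{1-\alpha}$ times the optimum of $P$. This replaces the factor $O(k\log n)$ of [1] and saves a factor $k$ in the number of omitted records, up to logarithms, at the price of running time. Because the coreset is valid for all queries, the same comparison holds under any restriction on the centers that an analyst imposes later.

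**Contact Graphs** Represent a contact between nodes $i$ and $j$, out of $d$ nodes, by the vector $e_i-e_j$. Then $N\le d^2$. Theorem 3.7(b), with $z=2$ and $k=d-1$, publishes a weighted graph whose Laplacian is a $(1\pm\alpha)$ spectral approximation of the contact graph with $\tilde O(d/\varepsilon)$ edges removed. The edges of a path form a ladder, so $\Omega(d)$ removals are necessary.

## 7. CONCLUSION

The additive error of a private coreset can be exchanged for a single set of omitted records. For clustering, low-rank approximation and regression, we determined the size of this set up to logarithmic factors. For general query classes, we bounded it from both sides by the total online sensitivity.

Three questions remain open. We have not optimized the dependence on $\alpha$. Our bounds for subspace approximation do not match when $z>2$ and $k$ is much smaller than $d$. Finally, the hardness result of [3] does not rule out attaining our bounds in polynomial time when $\alpha$ is constant.
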